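# Exact Centroids for Bootstrap: The Regular Simplex Is the Optimal $m$-Point Quantizer of the Standard Gaussian for $m\le d+1$

Claude

*Autonomous unpublished manuscript*

## Abstract

Centroid approximation replaces the i.i.d. particles of the bootstrap by a few jointly optimized models. For a regular, well-specified model, its large-sample limit is the problem of approximating the standard Gaussian on $\mathbb R^d$ by $m$ points in Wasserstein distance. We solve this problem for every $3\le m\le d+1$. Up to an orthogonal map, the only optimum is a centered regular simplex with equal weights. Its squared error is $d-\frac{m}{m-1}\mu_m^2$, where $\mu_m$ is the expected maximum of $m$ independent standard normal variables. The theorem strengthens the recently proved simplex mean width inequality, which compares only points on a common sphere. For well-specified convex losses, with $d$ and $m$ fixed and under a local asymptotic normality condition, it characterizes all asymptotically optimal bootstrap centroids and gives them in closed form. The proof is analytic, apart from a few evaluations of the normal distribution and the tabulated values of $\mu_m$ for $m\le30$.

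## 1 Introduction

Each bootstrap particle is a fitted model that must be stored and evaluated at prediction time, so large models allow only a handful of particles. Ye and Liu (2022) proposed to optimize these few particles jointly. They showed that, for a fixed number $m$ of centroids, their objective is asymptotically a Wasserstein distance to the ideal bootstrap distribution. This identifies the optimization problem but leaves its solution open:

*What are the best $m$ particles for a model with many parameters, and exactly how accurate are they?*

For a well-specified model, this is a classical question about Gaussian measure. One has to minimize $\mathbb E\min_{j\le m}\|X-a_j\|^2$ for $X\sim\mathcal N(0,I_d)$. The objective is not convex, and several local optima are known to occur in small Gaussian examples (Gray and Karnin, 1982). The solution for $m=2$ is classical (Flury, 1990). To our knowledge, the global optimum for general $m\le d+1$ has not been determined.

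We prove that it is a regular simplex, for every $3\le m\le d+1$. The optimal centroids can then be written down without joint training, and their error is an explicit constant.

The proof builds on the argument by which Mulgund (2026) resolved the weak simplex conjecture. That result settles our problem when the points are required to have equal norms. Our contribution is to prove that unequal norms never help.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. With $\mu_m$ as in the abstract, put
$$\beta_m=\frac{m}{m-1}\mu_m,\qquad V_m=\beta_m\mu_m=\frac m{m-1}\mu_m^2 .$$

## 2 Background

Let $\hat\theta$ minimize the training loss on $n$ observations, and let $\mathcal L_w$ be the loss with random bootstrap weights $w$. The ideal bootstrap distribution is the law of the minimizer $\hat\theta_w$ of $\mathcal L_w$. Up to an additive constant, the objective of Ye and Liu (2022) is
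$$\mathcal R_n(\theta_1,\dots,\theta_m)=\mathbb E_w\Big[\min_{j\in[m]}\mathcal L_w(\theta_j)-\inf_\theta\mathcal L_w(\theta)\Big].$$
The weight $p_j$ of centroid $j$ is the probability that it has the smallest loss.

Let $H$ be the population Hessian. In a regular, well-specified likelihood model, $H$ equals the covariance of the score, so $\sqrt n\,H^{1/2}(\hat\theta_w-\hat\theta)$ is asymptotically standard normal. In the coordinates $a_j=\sqrt n\,H^{1/2}(\theta_j-\hat\theta)$, the limit of $2n\mathcal R_n$ is
$$\mathcal Q(a_1,\dots,a_m)=\mathbb E\min_{j\in[m]}\|X-a_j\|^2=d-2\,\mathbb E\max_{j\in[m]}\Big(\langle a_j,X\rangle-\tfrac12\|a_j\|^2\Big).\tag{1}$$
This is the least squared Wasserstein distance from $\mathcal N(0,I_d)$ to a measure supported on the $a_j$ (Canas and Rosasco, 2012).

## 3 Method

We call $a_1,\dots,a_m$ *simplex centroids* if
$$\langle a_i,a_j\rangle=\beta_m^2\Big(\mathbb I\{i=j\}-\frac1m\Big)\qquad\text{for all }i,j\in[m].\tag{2}$$
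They are the vertices of a centered regular simplex of squared radius $V_m$, and they exist exactly when $d\ge m-1$.

**Algorithm 1 (simplex centroids).**

1. Fit $\hat\theta$ and choose any $m-1$ linearly independent directions in parameter space.
2. Orthonormalize them with respect to $H$, or a consistent estimate of $H$, and collect them as the columns of $U$.
3. Let $q_1,\dots,q_m$ be the rows of an $m\times(m-1)$ matrix whose columns are orthonormal and orthogonal to $(1,\dots,1)$.
4. Return $\theta_j=\hat\theta+n^{-1/2}\beta_mUq_j$, each with weight $1/m$.

**Connection to the simplex mean width inequality.** If all norms are equal, the penalty in (1) is constant. The problem is then to maximize $\mathbb E\max_j\langle a_j,X\rangle$, which is proportional to the mean width of the convex hull. Mulgund (2026) proved that the regular simplex does so. In (1), a centroid can also lower its penalty by moving inward, or raise its variance by moving outward.

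**Comparing with other simplex problems.** This extra freedom breaks the symmetry in closely related problems. The simplex is not always the best signal set for the Gaussian channel when only the average energy is constrained (Steiner, 1994). For $m\ge4$, the simplex partition does not maximize $\sum_j\|\mathbb E[X\,\mathbb I\{X\in A_j\}]\|^2$ (Khot and Naor, 2009). Equality of the norms in (1) therefore needs its own proof.

## 4 Theory

The main result is non-asymptotic and places no restriction on the competing points.

**Theorem 1.** *Let $m\ge3$ and $d\ge1$. For all $a_1,\dots,a_m\in\mathbb R^d$,*
$$\mathcal Q(a_1,\dots,a_m)\ \ge\ d-V_m ,$$
*with equality if and only if (2) holds. In particular, for $m\le d+1$ the optimal $m$-point quantizers of $\mathcal N(0,I_d)$ are exactly the simplex centroids.*

The proof adds one common Gaussian variable to all the scores in (1), which does not change their expected maximum. We then shift the measure along this new coordinate, by an amount that is exactly right for the simplex. This bounds $\mathcal Q-(d-V_m)$ below by a sum of $m$ terms, each depending on the norm of one centroid. Most of the work is to show that each term is positive unless that norm is $\sqrt{V_m}$.

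**Corollary 1.** *Let $m\ge3$.*

1. *If $X\sim\mathcal N(0,I_d)$ and $I$ is any random variable with at most $m$ values, then $\mathbb E\|\mathbb E[X\mid I]\|^2\le V_m$. The bound is attained when $d\ge m-1$.*
2. *The least squared error of an $m$-point quantizer of $\mathcal N(0,\Sigma)$ is at least $\operatorname{tr}\Sigma-\lambda_{\max}(\Sigma)V_m$. Equality holds if the largest eigenvalue has multiplicity at least $m-1$.*

The quantity in part 1 is the trace of the Fisher information that an $m$-valued message carries about a Gaussian mean. Upper bounds on this trace are a standard tool in distributed estimation (Barnes et al., 2020). Part 1 gives its exact maximum at a given mean when $d\ge m-1$.

We now return to the bootstrap. We fix $d$ and $m$ and condition on the data sequence. Let $H$ be positive definite, and put
$$Z_n(z)=n\Big[\mathcal L_w\big(\hat\theta+n^{-1/2}H^{-1/2}z\big)-\inf_\theta\mathcal L_w(\theta)\Big].$$

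**Assumption 1 (Convexity).** Each $\mathcal L_w$ is a finite convex function on $\mathbb R^d$.

**Assumption 2 (Local asymptotic normality).** The finite-dimensional distributions of $Z_n$ converge to those of $z\mapsto\frac12\|z-X\|^2$, where $X\sim\mathcal N(0,I_d)$. For each $z$, the sequence $Z_n(z)$ is uniformly integrable.

The identity covariance in Assumption 2 expresses that the model is well specified.

**Theorem 2.** *Under Assumptions 1 and 2, let $3\le m\le d+1$. Then $2n\inf\mathcal R_n\to d-V_m$. A sequence of centroids satisfies $\mathcal R_n=\inf\mathcal R_n+o(1/n)$ if and only if*
$$n(\theta_i-\hat\theta)^\top H(\theta_j-\hat\theta)\ \longrightarrow\ \beta_m^2\Big(\mathbb I\{i=j\}-\frac1m\Big)\qquad\text{for all }i,j.$$
*In that case $p_j\to1/m$ for every $j$. In particular, Algorithm 1 is asymptotically optimal.*

Ye and Liu treat a centroid as degenerate when its weight falls below a threshold, which is $0.5/m$ in most of their experiments. In the setting of Theorem 2, this does not happen at a global optimum once $n$ is large.

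**What the optimal centroids retain.** The uniform distribution on simplex centroids has variance $\beta_m^2/m$ in each of $m-1$ orthogonal directions, and zero variance in the others. The target has variance one in every direction. Optimality in Wasserstein distance thus comes with an explicit loss of variance.

| $m$ | 3 | 4 | 5 | 10 | 20 |
|---|---|---|---|---|---|
| Gain $V_m$ over a single point | 1.074 | 1.413 | 1.691 | 2.631 | 3.671 |
| Variance $\beta_m^2/m$ within the span | 0.537 | 0.471 | 0.423 | 0.292 | 0.193 |

## 5 Related Work

**Quantization.** Graf and Luschgy (2000) present the finite-dimensional theory, whose sharp results mostly concern $m\to\infty$. Luschgy and Pagès (2004) obtain sharp asymptotics for Gaussian processes. For small $m$, Flury (1990) and Tarpey (1998) study stationary configurations of symmetric distributions. Theorem 1 identifies the global optimum whenever $3\le m\le d+1$.

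**Gaussian inequalities.** Šidák (1967) proved the correlation inequality for symmetric slabs. Nakamura and Tsuji (2025) and Milman, Nakamura and Tsuji (2025) obtained correlation inequalities in which centering replaces symmetry. Mulgund (2026) combined a centered product inequality with an adaptive exponential tilt to treat one-sided events. Lemma 1 below, its proof, and the addition of a common Gaussian variable come from this line of work. The new steps are the bound that separates the norms and Proposition 1.

**Bootstrap with few particles.** Lam (2022) obtains asymptotically valid intervals from very few i.i.d. resamples by changing the critical value. We follow Ye and Liu (2022) and optimize the particles themselves.

## 6 Conclusion

For $3\le m\le d+1$, the best $m$-point approximation of the standard Gaussian in quadratic Wasserstein distance is a regular simplex of explicit radius. Under Assumptions 1 and 2, this gives the limiting optimum of centroid approximation in closed form. For $m>d+1$, or for a general covariance, our results give only a lower bound on the error.

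## Appendix A. Proof

Fix $m\ge3$ and write $\mu=\mu_m$, $\beta=\beta_m$ and $\tau=\beta/\sqrt m$, so that $V_m=\beta^2-\tau^2$. For $s\in\mathbb R$, define
$$r=\frac{\varphi(s)}{\Phi(s)},\qquad b=s+r,\qquad v=1-rb,\qquad g=-\log\Phi(s).$$
Then $r'=-rb$, $b'=v$, $v'=r(b^2-v)$ and $g'=-r$. The numbers $b$ and $v$ are the mean and variance of the density proportional to $e^{sx-x^2/2}$ on $x>0$. So $0<v<1$, and $b$ increases from $0$ to $\infty$.

Define $F$ by $F(b(s))=\log\Phi(s)+r(s)^2/2$, with $F=-\infty$ on $(-\infty,0]$. Then
$$F'(b)=r,\qquad \kappa(b):=-F''(b)/F'(b)=b/v .$$
On $(0,\infty)$, the function $F$ increases from $-\infty$ to $0$.

Let $S$ be the maximum of $m$ independent standard normal variables. Its density is $m\Phi^mr$. Inside expectations, $r,b,v,g$ are evaluated at $S$. Integration by parts gives $\mu=(m-1)\mathbb Er$, so
$$\mathbb Eb=\beta .$$
In particular, $\beta_m$ increases with $m$, and $\beta\ge\beta_3=9/(4\sqrt\pi)>1.269$. The bound $\mu\le(m-1)/\sqrt{2m-1}$ of Hartley and David (1954) gives $\beta^2/m\le0.6$.

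### A.1 A lower bound for the measure of a polyhedron

The next lemma is a variational form of the argument of Mulgund (2026). We include a full proof.

**Lemma 1.** *Let $Z\sim\mathcal N(0,I_N)$, let $u_1,\dots,u_m$ be unit vectors, and let $c\in\mathbb R^m$. For every $z\in\mathbb R^N$,*
$$\log\mathbb P\big(\langle u_j,Z\rangle\le c_j\ \text{for all }j\big)\ \ge\ \sum_jF\big(c_j+\langle u_j,z\rangle\big)-\tfrac12\|z\|^2 .$$

*Proof.* Let $f_j$ be log-concave functions such that each $f_j\varphi$ is a probability density with mean zero. We first show that
$$\mathcal Z(f):=\mathbb E\prod_jf_j(\langle u_j,Z\rangle)\ge1.$$
Put $Tf_j(x)=\int f_j(\frac{x+y}{\sqrt2})f_j(\frac{x-y}{\sqrt2})\varphi(y)\,dy$, which is log-concave by Prékopa's theorem. Write $\mathcal Z(f)^2$ using two independent copies of $Z$, and pass to their normalized sum and difference.

Given the sum, the $j$th factor is an even log-concave function of one linear form in the difference. Its superlevel sets are symmetric slabs. Šidák's inequality states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Integrating over levels gives $\mathcal Z(f)^2\ge\mathcal Z(Tf)$.

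Now $(T^kf_j)\varphi$ is the density of a normalized sum of $2^k$ independent variables with density $f_j\varphi$. By the local central limit theorem for bounded densities, it converges pointwise to a positive function. Fatou's lemma gives $\liminf_k\mathcal Z(T^kf)>0$. Since $\mathcal Z(f)\ge\mathcal Z(T^kf)^{2^{-k}}$, we get $\mathcal Z(f)\ge1$.

We may assume that the right side of the lemma is finite for some $z$. It then has a maximizer $z$. Put $b_j=c_j+\langle u_j,z\rangle$ and $r_j=F'(b_j)$. Stationarity gives $z=\sum_jr_ju_j$. The functions
$$f_j(x)=e^{r_jx-F(b_j)}\,\mathbb I\{x\le b_j\}$$
satisfy the hypotheses above, by the definitions of $b$ and $F$. Translating $Z$ by $z$ gives
$$\mathcal Z(f)=e^{\|z\|^2/2-\sum_jF(b_j)}\,\mathbb P\big(\langle u_j,Z\rangle\le c_j\ \text{for all }j\big).$$
The lemma follows from $\mathcal Z(f)\ge1$. ∎

### A.2 Proof of Theorem 1

For $\sigma>0$ and $h\in\mathbb R$, put $\lambda=\beta/\sigma$ and $y=\lambda(b-h)$. Let $D=(b/2-y)_+/\lambda$ if $\sigma<\beta$, and $D=0$ otherwise. Define
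$$\Psi=\frac{F(y+\lambda D)-F(b)}r-m\Big(D+\frac{D^2}{2r}\Big),\qquad J(\sigma,h)=\mathbb E\Psi .$$
The term $D$ keeps the argument of $F$ away from its singularity at zero.

Let $h_\sigma=(\beta^2-\sigma^2)/(2\beta)$. Let $\sigma_0=\tau$ if $m\le29$, and $\sigma_0=0.45$ if $m\ge30$. Note that $\Psi\equiv0$ for the pair $(\beta,h_\beta)$.

**Proposition 1.** *We have $J(\sigma,h_\sigma)>0$ for all $\sigma\ge\sigma_0$ with $\sigma\ne\beta$. If $m\ge30$, then also $J(\sigma_0,\beta/2)>0$.*

We prove this in A.3–A.5. We first deduce the theorem.

**The inequality.** Let $Z_0$ be a standard normal variable independent of $X$. Put
$$Y_j=\langle a_j,X\rangle+\tau Z_0,\qquad \sigma_j=(\|a_j\|^2+\tau^2)^{1/2},\qquad h_j=h_{\sigma_j}.$$
If $\sigma_j<\sigma_0$, which requires $m\ge30$, add to $Y_j$ an independent centered normal variable that raises its variance to $\sigma_0^2$, and reset $(\sigma_j,h_j)=(\sigma_0,\beta/2)$. In both cases, $\beta h_j\ge(V_m-\|a_j\|^2)/2$.

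Let $M=\max_j(Y_j/\beta+h_j)$. By (1), Jensen's inequality given $X$, and $V_m=\beta\mu$,
$$\mathcal Q\ge d-V_m+2\beta(\mu-\mathbb EM).\tag{3}$$

Fix $s$. The event $M\le s$ says that $Y_j/\sigma_j\le\lambda_j(s-h_j)$ for all $j$. The standard normal variable $Y_j/\sigma_j$ has coefficient $\lambda_j/\sqrt m$ on $Z_0$. Apply Lemma 1 with $z$ along the $Z_0$ coordinate, of length $\sqrt m\,(r+\bar D)$, where $\bar D=\max_jD_j$. This gives
$$\log\mathbb P(M\le s)\ge\sum_jF(y_j+\lambda_j\bar D)-\frac m2(r+\bar D)^2\ge m\log\Phi(s)+r\sum_j\Psi_j .\tag{4}$$
The second step uses that $F$ increases and that $r\bar D+\bar D^2/2\le\sum_j(rD_j+D_j^2/2)$. Since $e^x\ge1+x$,
$$\mu-\mathbb EM=\int\big(\mathbb P(M\le s)-\Phi(s)^m\big)\,ds\ge\frac1m\sum_jJ(\sigma_j,h_j)\ge0 .$$
Together with (3), this proves the inequality.

**Equality.** If equality holds, Proposition 1 forces $\sigma_j=\beta$ for all $j$. Then (4) reads $\mathbb P(M\le s)\ge\Phi(s)^m$. Since $\mathbb EM=\mu$, these distribution functions agree.

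Let $R$ be the correlation matrix of the $Y_j$, and let $N_s$ count the indices with $Y_j/\beta>s$. For $i\ne j$,
$$\mathbb P(Y_i/\beta>s,\ Y_j/\beta>s)\le\mathbb E(N_s-1)_+=m\bar\Phi(s)-1+\Phi(s)^m\le\tbinom m2\bar\Phi(s)^2 .$$
If $R_{ij}>0$, the logarithm of the left side is asymptotic to $-s^2/(1+R_{ij})$ as $s\to\infty$, which is impossible. Hence $R_{ij}\le0$ for $i\ne j$. On the other hand,
$$\sum_{i,j}R_{ij}=\beta^{-2}\Big\|\sum_ja_j\Big\|^2+m\ge m.$$
So $R$ is the identity, which is (2).

Conversely, under (2) the variables $Y_j/\beta$ are independent standard normal, and (3) holds with equality and $\mathbb EM=\mu$. ∎

### A.3 Estimates for the truncated normal

**Lemma 2.**

1. *$\kappa(b)/b$ decreases, $b\kappa(b)$ increases, and $\max(b,1/b)\le\kappa(b)\le b+9/(8b)$.*
2. *$g/r\le1/b$ and $g/r\le\max(1,\sqrt g)$.*
3. *$L:=vg/r$ satisfies $L\le\min(1/\kappa,\,0.4)$.*

*Proof.* (1) Rescale the truncated normal to have mean one. Its density is then proportional to $e^{sbx-b^2x^2/2}$, and its variance is $v/b^2$. The logarithm of the ratio of this density at a larger $s$ to the density at a smaller $s$ is strictly concave. The two densities have the same mass and mean, so they cross exactly twice, and the variance decreases in $s$.

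Thus $N:=b\kappa=b^2/v$ increases. Its limit as $s\to-\infty$ is $1$, the value for the exponential law. Hence $\kappa\ge1/b$ and $v'\ge0$. It follows that $\kappa/b=1/v$ decreases and is at least $1$.

The function $k=N-b^2=b^2(1-v)/v$ has limits $1$ and $0$ at the two ends, and
$$\frac{d\log k}{d\log b}=2-\frac{N(N-1)}{b^2}.$$
At an interior maximum, $N(N-1)=2(N-k)$. There $k=N(3-N)/2\le9/8$.

(2) We have $g(s)=\int_0^\infty r(s+x)\,dx$, and $(\log r)'=-b$ decreases. So $g/r\le1/b$, and $g/r$ decreases in $s$. At $s=-0.31$ we have $g<0.98$, $r>1$ and $v<1/2$. Hence $g\le r$ for $s\ge-0.31$. For smaller $s$, we have $(r^2-g)'=r(2v-1)<0$, so $g\le r^2$.

(3) Part 2 gives $L\le1/\kappa\le\min(b,1/b)$. This is at most $0.4$ outside $-2\le s\le2.5$.

The derivatives $v'$ and $v''$ are the third and fourth cumulants of the truncated normal. Kurtosis is at least one plus squared skewness, so $(\log v)''\ge-2v$. Also, $(\log r)''=-v\ge-1$. Therefore $e^{s^2/2}g(s)$ is an integral of log-convex functions, and $(\log g)''\ge-1$. Altogether, $(\log L)''\ge-1-v\ge-2$.

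If $L$ had a maximum above $0.4$ at $s_*$, then $L(s)>0.4e^{-(s-s_*)^2}$ for all $s$. Each value below therefore excludes the $s_*$ within distance $\sqrt{\log(0.4/L(s))}$ of $s$.

| $s$ | −2 | −1 | 0 | 0.5 | 1 | 1.4 | 1.75 | 2.25 |
|---|---|---|---|---|---|---|---|---|
| $L(s)\le$ | .183 | .241 | .316 | .353 | .379 | .386 | .380 | .355 |
| Excluded radius | .88 | .71 | .48 | .35 | .23 | .18 | .22 | .34 |

These intervals cover $[-2,2.5]$. ∎

The variable $W=mg(S)$ is standard exponential. So $G=-\log W$ is standard Gumbel, and its mean is Euler's constant $\gamma$. Moreover, $db/dG=L\le0.4$. This comparison makes our estimates uniform in $m$. Put $\xi=b-\beta$, and let $\psi$ denote the digamma function.

**Lemma 3.**

1. *$\mathbb Ef(\xi)\le\mathbb Ef(0.4(G-\gamma))$ for convex $f$.*
2. *$\mathbb Ee^{-t\xi}\le(1+t/3)^{0.4t}$ for $t\ge0$.*
3. *For every $s$, $\ \beta-b(s)\le0.4\operatorname{Ein}(mg(s))$, where $\operatorname{Ein}(x)=\int_0^x(1-e^{-w})\,dw/w$.*

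*Proof.* (1) Both $f'(\xi)$ and $0.4(G-\gamma)-\xi$ increase with $G$, and the latter has mean zero. Apply the tangent inequality for $f$ and Chebyshev's association inequality.

(2) By part 1, with $x=0.4t$, it suffices to show
$$\gamma x+\log\Gamma(1+x)\le x\log(1+5x/6).$$
Both sides and their first derivatives vanish at $0$. The second derivatives satisfy
$$\psi'(1+x)\le\frac1{(1+x)^2}+\frac1{x+1.5}\le\frac1{x+1.2}+\frac{1.2}{(x+1.2)^2}.$$
The last step holds because $(1+x)^2\big[\frac{0.3}{(x+1.2)(x+1.5)}+\frac{1.2}{(x+1.2)^2}\big]$ increases from the value $1$.

(3) We have $\beta-b(s)\le0.4\,\mathbb E\big(G+\log(mg(s))\big)_+$, and this expectation equals $\operatorname{Ein}(mg(s))$. ∎

### A.4 Proof of Proposition 1 for $\sigma>\beta$

Put $a=\lambda^2$, $\alpha=1-a$ and $\zeta=-h_\sigma=\alpha\beta/(2a)$, so that $y=\lambda(b+\zeta)$. Let $\rho=F'(y)/F'(b)$. Then
$$\frac d{d\sigma}J(\sigma,h_\sigma)=\frac\beta{\sigma^2}\,\mathbb E[\rho\,(\zeta-\xi)].$$
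The bound $y\ge\lambda b$ justifies the differentiation and gives continuity at $\sigma=\beta$. Write $\mathbb E_\rho$ for expectation under the law reweighted by $\rho$. It suffices to show that $\mathbb E_\rho\xi<\zeta$.

**A comparison.** Suppose that $d\log\rho/dG\le\alpha'+\vartheta W$, where $0\le\alpha'<1$ and $\vartheta\ge0$. Put $\rho_0=W^{-\alpha'}e^{-\vartheta W}$. Then $\rho/\rho_0$ decreases in $G$, while $\rho_0$ and $0.4G-b$ increase. Under $\rho_0$, the variable $(1+\vartheta)W$ has the Gamma$(1-\alpha')$ law. Hence
$$\mathbb E_\rho\xi\le\mathbb E_{\rho_0}\xi\le0.4(\mathbb E_{\rho_0}G-\gamma)\le0.4\big(\psi(1)-\psi(1-\alpha')+\vartheta\big).\tag{5}$$
We also have
$$\psi(1)-\psi(a)=\frac\alpha aC(a),\qquad C(a)=\sum_{k\ge0}\frac a{(k+1)(k+a)}.$$
The function $C$ increases, with $C(1)=\pi^2/6<1.645$ and $C(3/4)=9\log2-3\pi/2<1.526$.

**The slope of $\rho$.** We have
$$\frac{d\log\rho}{dG}=\frac{bg}r\Big(1-\frac{\lambda\kappa(y)}{\kappa(b)}\Big),\qquad \frac{bg}{r}\le1 .$$
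Lemma 2(1) gives $\kappa(y)/\kappa(b)\ge\min(y/b,\,b/y)$. Therefore
$$\frac{d\log\rho}{dG}\le\begin{cases}\alpha\big(1-\frac\beta{2b}\big),&y\le b,\\[3pt] \frac{bg}r\cdot\frac\zeta{b+\zeta},&y>b.\end{cases}\tag{6}$$
Since $\alpha=\zeta/(\zeta+\beta/2)$, the slope is at most $\alpha\max\{1,\beta g/(2r)\}$ everywhere.

**Case 1: $\beta>2$.** Lemma 3(3) and $\operatorname{Ein}(x)\le x$ show that $W\ge2.5$ at $b=\beta/2$. The product $bW$ decreases in $b$, because $L\le b$. So for $b\le\beta/2$,
$$\frac{\beta g}{2r}\le\frac{\beta}{2b}\le0.4W.$$
For larger $b$, we have $\beta g/(2r)\le1$. Apply (5) with $\alpha'=\alpha$ and $\vartheta=0.4\alpha$. It gives $\mathbb E_\rho\xi\le0.82\,\alpha/a<\zeta$.

**Case 2: $\beta\le2$, and either $m\ge4$ or $a\le3/4$.** By Lemma 2(2) and $\beta^2/m\le0.6$,
$$\frac{\beta g}{2r}\le\max\Big(1,\frac\beta2\sqrt{W/m}\Big)\le1+0.04W.$$
So (5) gives $\mathbb E_\rho\xi\le0.4\,(C(a)+0.04a)\,\alpha/a$. If $m\ge4$, the coefficient of $\alpha/a$ is at most $0.674$, while $\beta/2>0.686$. If $a\le3/4$, it is at most $0.623$, while $\beta/2>0.634$.

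**Case 3: $m=3$ and $a>3/4$.** Here $\zeta\le0.85\alpha$. Where $y>b$, (6) is at most
$$0.85\alpha\max\big(1,\sqrt{W/3}\big)\le\alpha(0.9+0.07W).$$
Where $y\le b$, it is at most $0.9\alpha$ unless $b>5\beta$, and in that case $G>20$.

So the first two inequalities of (5) hold with $\rho_0$ replaced by $\rho_0e^{0.1\alpha(G-20)_+}$, where $\alpha'=0.9\alpha$ and $\vartheta=0.07\alpha$. Under $\rho_0$, the density of $G$ at $x>0$ is at most $2e^{-0.775x}$. The extra factor therefore raises the mean of $G$ by at most
$$0.2\alpha\int_{20}^\infty x(x-20)e^{-0.75x}\,dx<0.001\alpha.$$
Hence
$$\mathbb E_\rho\xi\le0.4\,(0.9\cdot1.645+0.071)\,\alpha/a<0.621\,\alpha/a<\zeta .\qquad∎$$

### A.5 Proof of Proposition 1 for $\sigma<\beta$

We treat the pairs $(\sigma,h_\sigma)$ together with the *extra pair* $(\sigma_0,\beta/2)$, which occurs for $m\ge30$. Put
$$\delta=\beta-\sigma,\qquad\epsilon=\delta/\sigma,\qquad\eta=\delta/\beta .$$
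Then $\Delta:=y-b=\epsilon(\xi+\omega)$. Here $\omega=\delta/2$ for the pairs $(\sigma,h_\sigma)$, and $\omega=(\delta^2-\sigma^2)/(2\delta)$ for the extra pair. In both cases, $0<\omega\le\delta/2$. Define
$$b_+=\beta+1.4,\qquad K=b_++\frac{17}{8b_+},\qquad t=K\epsilon,\qquad\bar t=\frac t{1+3t/16},\qquad B=\frac{\bar t^{\,2}}{60K}.$$
Note that $K\ge3.465$ and $\beta\le K\le2.74\beta$. We bound $J$ below by a main term of size at least $B$, minus three errors whose sum is less than $B$.

**Step 1: comparison with an exponential.** Let $\chi_k(x)=(1-e^{-kx})/k$. It increases in $x$ and decreases in $k$. Put $\bar\kappa=b+9/(8b)$. We claim that
$$\frac{F(b+x)-F(b)}r\ge\chi_k(x),\qquad k=\begin{cases}b+1.56/b,&-b/2\le x\le0,\\ \bar\kappa+1/\bar\kappa,&x\ge0.\end{cases}\tag{7}$$

For $x\le0$, Lemma 2(1) bounds the average of $\kappa$ over $[b+x,b]$ by $b+\frac{9\log2}{4b}\le k$. So $F'(b+x)/r\le e^{-kx}$, and we integrate.

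For $x\ge0$, the same lemma gives $F'(b+x)/r\ge e^{-\bar\kappa x-x^2/2}$. The difference $e^{-\bar\kappa x-x^2/2}-e^{-kx}$ is first positive and then negative. Its total integral is nonnegative, by the Mills ratio bound $\bar\Phi(\bar\kappa)/\varphi(\bar\kappa)\ge1/k$. So its integral over every interval $[0,x]$ is nonnegative, which proves (7).

Apply (7) at $x=\max(\Delta,-b/2)$, for which $b+x=y+\lambda D$. Let $b_-=b(-0.95)=0.5352\ldots$. For $b\in[b_-,b_+]$, both values of $k$ are at most $K$, since by convexity it suffices to check the endpoints. Therefore
$$J\ge\mathbb E\chi_K(\Delta)-E_+-E_--E_D .\tag{8}$$
Here $E_+$ and $E_-$ are the expectations of $(\chi_K(x)-\chi_k(x))_+$ over $\{b>b_+\}$ and $\{b<b_-\}$, and $E_D=m\,\mathbb E[D+D^2/(2r)]$.

**Step 2: the main term.** We claim that
$$A:=\frac{3t}{8(e^{2.5\omega}-1)}\le1.\tag{9}$$

For fixed $\sigma$, the quantity $A$ decreases in $\beta$. Indeed, $\partial_\beta\log t\le1/K+1/\delta$. The inequality $e^p/(e^p-1)\ge1/p+1/2$ gives $\partial_\beta\log(e^{2.5\omega}-1)\ge1/\delta+0.625$.

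Now fix $\beta$ and consider the pairs $(\sigma,h_\sigma)$. Up to a constant, $-\log A=\log\sigma+\Lambda(\beta-\sigma)$, where $\Lambda$ is the cumulant generating function of the uniform law on $[0,1.25]$. On $[0,\infty)$ we have $\Lambda'\ge1/1.6$ and $\Lambda''\le1/1.6^2$. So $-\log A$ is concave for $\sigma\le1.6$ and decreasing for $\sigma\ge1.6$. It therefore suffices to check (9) at the two ends of the range of $\sigma$. As $\sigma\to\beta$, we have $A\to0.3K/\beta<1$.

For $m\le29$, the values of $\mu_m$ in Harter (1961) give the first three rows of the table below. The fourth row evaluates $A$ at the listed lower bounds for $\beta$ and $\sigma_0$. The last four rows are used in Step 4.

| $m$ | 3 | 4 | 5 | 6–7 | 8–10 | 11–15 | 16–22 | 23–29 |
|---|---|---|---|---|---|---|---|---|
| $\beta\ge$ | 1.269 | 1.372 | 1.453 | 1.520 | 1.626 | 1.745 | 1.883 | 2.016 |
| $\beta\le$ | 1.270 | 1.373 | 1.454 | 1.578 | 1.710 | 1.860 | 2.001 | 2.101 |
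| $\sigma_0\ge$ | .732 | .686 | .650 | .596 | .540 | .480 | .426 | .390 |
| $A\le$ | .997 | .98 | .97 | .98 | .98 | .98 | .98 | .96 |
| $s$ | −.35 | −.15 | 0 | .15 | .30 | .50 | .65 | .75 |
| $c=b(s)\ge$ | .683 | .745 | .797 | .854 | .917 | 1.009 | 1.085 | 1.139 |
| $m(1-v)/v\ge$ | 7 | 8 | 8 | 9 | 10 | 11 | 14 | 18 |
| $Q(c)\le$ | .015 | .016 | .016 | .020 | .018 | .020 | .013 | .005 |

For $m\ge30$, we have $\beta\ge\beta_{30}>2.11$. At $\beta=2.11$, the extra pair has $A<0.98$. The pair $(\sigma_0,h_{\sigma_0})$ has a larger $\omega$ and hence a smaller $A$. This proves (9).

By Lemma 3(2) and (9),
$$\mathbb Ee^{-K\Delta}\le\Big(\frac{1+t/3}{1+3t/8}\Big)^{0.4t}\le\exp\Big(-\frac{t^2}{60(1+3t/8)}\Big).$$
Using $1-e^{-x}\ge x/(1+x)$, we obtain
$$\mathbb E\chi_K(\Delta)\ge\frac{t^2}{K(60+22.5t+t^2)}\ge B.\tag{10}$$

**Step 3: the two tails.** On $\{b>b_+\}$, we have $\Delta>0$ and $k\le b+17/(8b)\le K+\xi-1.4$. So
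$$E_+\le\mathbb E\big[(\xi-1.4)_+\min(\Delta^2/2,\,K^{-2})\big].$$
The Gumbel density at $x$ is at most $e^{-x}$. Lemma 3(1) therefore gives
$$\mathbb E(\xi-1.4)_+\le0.4e^{-\gamma-3.5}<0.0068,\qquad\mathbb E\big[(\xi-1.4)_+(\xi+0.3)^2\big]<0.0068\cdot6.57 .$$
If $t\le0.6$, then $\omega\le t/2\le0.3$ and $t^2\le1.24\,\bar t^{\,2}$, and we use the second bound. If $t\ge0.6$, then $\bar t^{\,2}\ge0.29$, and we use the first. In both cases, $E_+\le0.028\,\bar t^{\,2}/K^2$. If $\eta\ge0.3$, then $\bar t\ge1.16$, and the first bound gives more. Thus
$$E_+\le0.49B\ \text{ always},\qquad E_+\le0.09B\ \text{ if }\eta\ge0.3.\tag{11}$$

On $\{b<b_-\}$, we have $x<0$ and $|x|\le\min(\epsilon\beta,\,b/2)$. In particular, $k|x|\le0.93$. Since $|(1/b)'|=v/b^2\le1$,
$$k-K\le1.56\,(1/b-1/b_-)\le1.56\,(-0.95-S).$$
Hence
$$\chi_K(x)-\chi_k(x)\le\tfrac12(k-K)_+\,x^2e^{0.93}\le2x^2(-0.95-S).$$
Log-concavity of $\Phi$ gives
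$$\mathbb P(S\le s-x')\le\Phi(s)^me^{-mr(s)x'}\qquad(x'\ge0).\tag{12}$$
So $\mathbb E(-0.95-S)_+\le0.0034/m$. Also, $|x|\le(\beta/K)\min(t,0.74)\le1.14\,\beta\bar t/K$. With $\beta^2/m\le0.6$, this gives
$$E_-\le0.0054\,\bar t^{\,2}/K^2\le0.1B.\tag{13}$$

**Step 4: the cost of $D$.** We have $D=\nu(b_*-b)_+$, where $\nu=(1+\eta)/2$ and $b_*=h/\nu$. For $c>0$, define
$$Q(c)=\Phi^m\,\frac vr\Big(1+\frac v{mr^2}\Big),$$
evaluated at the $s$ with $b(s)=c$. Since $v$ increases and $r$ decreases, (12) gives $E_D\le\nu Q(b_*)$.

For the pairs $(\sigma,h_\sigma)$,
$$b_*=\beta\,\frac{\eta(2-\eta)}{1+\eta}\le(4-2\sqrt3)\beta<0.536\beta .$$
For the extra pair, $b_*\le0.56\beta$. Choose $c$ from the table if $m\le29$, so that $c\ge0.536\beta$. Choose $c=0.56\beta$ if $m\ge30$. We claim that, at $c$,
$$m(1-v)/v\ge7\qquad\text{and}\qquad\eta^2Q(c)\le0.35B.\tag{14}$$
We use that $\bar t\ge\eta\min(K,16/3)$, and hence $B\ge\eta^2\min(K^2,28)/(60K)$.

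For $m\le29$, the claim follows from the table, since $Q(c)\le0.02$ and $3.465\le K<5$. In each column, the worst case is the smallest $m$.

For $m\ge30$, let $W_c$ be the value of $mg$ at $c$. Lemma 3(3) gives $\operatorname{Ein}(W_c)\ge1.1\beta$. Since $\operatorname{Ein}(x)\le\log x+0.58$ for $x\ge5$, we get $W_c\ge e^{1.1\beta-0.58}>5$. So $m(1-v)/v=cW_c/L>7$. Using $v/r=L/g$, $g\ge\bar\Phi(c)$ and $r\ge\varphi(c)$, we find
$$KQ(c)\le\frac{0.4K\exp(-e^{1.1\beta-0.58})}{\bar\Phi(c)}\Big(1+\frac{0.08}{\varphi(c)}\Big).$$
The right side is below $0.07$ at $\beta=2.11$. For $\beta\ge2.11$, its logarithmic derivative is at most $-1.1e^{1.1\beta-0.58}+0.63\beta+1<0$. So $KQ(c)\le0.07$, and (14) follows because $K>4$.

The quantity $d\log\Phi^m/d\log b=m(1-v)/v$ decreases in $b$, and the other factors of $Q$ increase. So (14) gives $Q(b_*)\le(b_*/c)^7Q(c)$. For the pairs $(\sigma,h_\sigma)$, it follows that
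$$E_D\le f(\eta)\,\eta^2Q(c),\qquad f(\eta)=\frac{\eta^5(2-\eta)^7}{2\,(0.536)^7(1+\eta)^6}.$$
The derivative of $f$ has the sign of $10-14\eta-6\eta^2$. Hence $f\le f(0.3)<0.82$ on $[0,0.3]$. The maximum of $f$ is at $\eta=0.573\ldots$ and is less than $2$.

For the extra pair, $\eta>0.78$, so $E_D\le Q(c)\le2\eta^2Q(c)$. Thus
$$E_D\le0.7B\ \text{ always},\qquad E_D\le0.29B\ \text{ if }\eta\le0.3.\tag{15}$$

**Step 5: conclusion.** By (11), (13) and (15), the three errors sum to at most $(0.49+0.1+0.29)B$ if $\eta\le0.3$. They sum to at most $(0.09+0.1+0.7)B$ if $\eta\ge0.3$. In both cases, (8) and (10) give $J\ge0.1B>0$. ∎

### A.6 Proof of Corollary 1

For part 1, let the $a_j$ be the values of $\mathbb E[X\mid I]$, repeated if necessary. Theorem 1 gives
$$d-V_m\le\mathcal Q(a_1,\dots,a_m)\le\mathbb E\|X-\mathbb E[X\mid I]\|^2=d-\mathbb E\|\mathbb E[X\mid I]\|^2 .$$
Conditional means minimize squared error, so equality holds when $I$ is the index of the nearest simplex centroid.

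For part 2, let $I$ be the index of the point nearest to $\Sigma^{1/2}X$. The error is at least $\operatorname{tr}\Sigma-\mathbb E\|\Sigma^{1/2}\mathbb E[X\mid I]\|^2$, and part 1 applies. For equality, place simplex centroids, scaled by $\lambda_{\max}(\Sigma)^{1/2}$, in the top eigenspace. ∎

### A.7 Proof of Theorem 2

Put $z_{j,n}=\sqrt n\,H^{1/2}(\theta_j-\hat\theta)$, so that $n\mathcal R_n=\mathbb E\min_jZ_n(z_{j,n})$. Finite convex functions that converge on a dense set converge locally uniformly. By Skorokhod's representation, we may therefore assume that $Z_n\to\frac12\|\cdot-X\|^2$ locally uniformly, almost surely.

On a cube, $Z_n$ lies between zero and its largest value at a vertex, and this bound is uniformly integrable. So if $z_{j,n}\to a_j$ for all $j$, then $2n\mathcal R_n\to\mathcal Q(a_1,\dots,a_m)$. Taking simplex centroids gives $\limsup_n2n\inf\mathcal R_n\le d-V_m$.

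Now take any sequence of centroids. Pass to a subsequence along which each $z_{j,n}$ either converges or tends to infinity. In the latter case, $Z_n(z_{j,n})\to\infty$, by convexity and the coercivity of the limit. By Fatou's lemma, $\liminf2n\mathcal R_n$ is at least the quantization error of the finite limits, and it is infinite if there are none.

Apply Theorem 1, repeating points if fewer than $m$ limits are finite. The error is at least $d-V_m$, with equality only if all $m$ limits are finite and satisfy (2). This proves the limit of the infimum and the necessity of the stated condition.

Conversely, the condition makes the $z_{j,n}$ bounded, and every subsequential limit satisfies (2). Hence $2n\mathcal R_n\to d-V_m$.

Finally, along each such subsequence, the index of the smallest loss converges almost surely to the index of the vertex nearest to $X$. By symmetry, that index is uniform on $[m]$, so $p_j\to1/m$. ∎
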